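# Sharp Fluid Guarantees for Hospital Capacity Management with Patient Choices, Returns and Severity Evolution at Home

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hospitals whose patients choose among facilities, balk, change severity and return are planned with fluid models. We ask how far the stochastic hospital can be from such a plan. Patients and service slots arrive as Poisson streams, and each patient joins the first queue on her list that is shorter than her threshold. Suppose that severity changes only at home, and that distinct thresholds at a queue differ from each other and from zero by at least $g\ge3$. We prove that the long-run loss and idleness rates are within $2\theta/(g-2)$, in total, of those of a fluid equilibrium with throughput $\theta$. The constant is sharp. The bound holds at every load, for any number of facilities and patient types, and for general return times. If tolerances are untied and each open facility receives at least a fixed share of capacity, the fluid-optimal allocation is therefore optimal up to a constant that does not grow with the hospital's scale. With approximate equilibria in place of exact ones, the method covers all choice rules under which queues are substitutes, and time-varying demand. When patients also deteriorate in the queue and waste their appointments, we show that the scaled long-run cost lies asymptotically between the best and worst fluid equilibria, and that both extremes occur.

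## 1. Introduction

During the COVID-19 pandemic, hospitals divided scarce staff among an Emergency Department (ED) and several clinics, while patients decided for themselves where to go. Deshpande, Marla, Scheller-Wolf and Singh (2022) model this situation. A patient tries facilities in a given order and joins the first one whose wait she accepts. Otherwise she goes home, where she may recover, worsen, die or try again. The authors choose capacities by optimizing a stationary fluid model, which they take as their description of the hospital.

There are good reasons to distrust a fluid model here. Choices are discontinuous in the queue lengths. Overflow streams are bursty and correlated. An error at one facility passes to the next and comes back with returning patients. Good allocations also place facilities exactly at critical load, where fluid models are usually least accurate.

Our question is therefore the following. How far can a hospital's losses be from the fluid prediction, and how much does it give up by staffing according to that prediction? When severity evolves only at home, the error relative to throughput is controlled by one number, the spacing of patients' thresholds. In the worst case, an arbitrary network is essentially no worse than a single critically loaded queue. Deterioration inside the queues changes the answer.

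### 1.1. Related Literature and Contributions

**Capacity management with patient choice:** Deshpande et al. (2022) solve their three-facility fluid problem by decomposing it into 16 combinations. They do not relate it to a stochastic system. Braverman, Chen and Kannan (2016) study a deterministic model in which waits ration access to hospitals.

**Waiting times as prices:** Ding, Nagarajan and Zhang obtain fluid and diffusion limits for parallel queues with discrete-choice arrivals. The closest non-asymptotic result is due to Ashlagi, Leshno, Qian and Saberi (2022). For quasi-linear utility with a common waiting cost, they interpret queue lengths as stochastic gradient descent and bound the welfare loss by the size of a price adjustment. That interpretation is not available for ranked lists with severity-dependent tolerances and returns. We bound flows rather than welfare, and neither result implies the other. Our equilibria are stable allocations (Baïou and Balinski 2002) with feedback, described by cutoffs as in Azevedo and Leshno (2016).

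**Accuracy of fluid models:** Bassamboo and Randhawa (2010) prove $O(1)$ accuracy for a single overloaded queue with abandonment. Systems with discontinuous routing are usually treated asymptotically, through averaging principles (Hunt and Kurtz 1994, Perry and Whitt 2013). Fleuren et al. (2020) solve the fluid equations of single-class overflow networks, and Cuesta et al. (2026) prove a mean-field limit for retrials among identical servers. We know of no earlier explicit bound that is uniform over networks with choice, priorities and returns.

Our contributions are as follows.

1. Without deterioration in the queues, we prove a *sharp error bound* that holds for every network and every load (Theorem 1).
2. For untied tolerances and a minimum facility size, we deduce an *additive optimality guarantee* for fluid capacity allocations (Corollary 1).
3. With deterioration, we bound the limiting cost by the *best and worst equilibria* (Theorem 2) and show that either can be the true value.
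4. For *time-varying demand*, with or without deterioration, we bound the distance to an approximate fluid trajectory (Theorem 3).

The main idea is to confine the queues to a box, placed so that its ceiling and floor act equally often. Positive correlations then turn a single variance identity into a bound for all queues at once. The ingredients are classical: the backward construction of Loynes (1962), the second-moment argument of Kingman (1962), the Harris–FKG inequality, and the link between monotonicity and $\ell_1$ contraction (Crandall and Tartar 1980).

## 2. Modeling Framework

There are finitely many patient types $i\in\mathcal I$, queues $f\in\mathcal F$ and facilities $k$. The vector $Q$ of queue lengths lies in $\{0,\dots,\bar K\}^{\mathcal F}$. Option $0$ means going home for a patient and idling for a facility, and we put $q_0=0$ in every state $q$.

**Service:** Facility $k$ produces service slots as a Poisson process of rate $\mu_k$, where $\sum_k\mu_k\le\Gamma$. In state $q$, a slot takes option $d_k(q)\in\mathcal F\cup\{0\}$. If this is a queue, the queue is nonempty and one patient leaves it.

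**Patients' joining decisions:** New type-$i$ patients arrive as independent Poisson processes of rates $\lambda_i$, with $\lambda=\sum_i\lambda_i$. Each makes an *attempt* on arrival. An attempt in state $q$ takes option $c_i(q)\in\mathcal F\cup\{0\}$. Nobody joins a queue of length $\bar K$.

**Assumption 1 (Substitutes).** For every $f\in\mathcal F\cup\{0\}$:

- (a) if $c_i(q)=f$, $q'\ge q$ and $q'_f=q_f$, then $c_i(q')=f$;
- (b) if $d_k(q)=f$, $q'\le q$ and $q'_f=q_f$, then $d_k(q')=f$.

With fixed tie-breaking, part (a) covers utility maximization with arbitrary increasing waiting costs that depend on the type and the queue. Part (b) covers static priorities and longest-queue-first service.

**Severity evolution at home:** A type-$i$ patient who goes home tries again as type $j$ with probability $P_{ij}$, after a positive delay with distribution $G_{ij}$ and finite mean. With probability $p_i=1-\sum_jP_{ij}$ she never returns. She is then counted as *lost*, at expected cost $\kappa_i\in[0,1]$. These draws are independent, and $P$ has spectral radius below one. Let $\bar s$ be the mean time from first to last attempt for a new patient who always goes home.

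**Deterioration in the queues:** Queue $f$ generates new type-$i$ patients at rate $\delta_{fi}Q_f$ without becoming shorter. This is how Deshpande et al. represent patients who worsen and leave their appointments unused. We write $\delta=\sum_{f,i}\delta_{fi}$.

**Threshold systems:** In a threshold system, type $i$ joins the first queue $f$ on an ordered list with $Q_f<K_{if}$, for integers $1\le K_{if}\le\bar K$. Each queue is on the priority list of exactly one facility, which serves its first nonempty queue. Assumption 1 then holds. The *gap* $g$ is the smallest distance between distinct elements of $\{0\}\cup\{K_{if}\}_i$, over all $f$. The system is *untied* if no two types have the same threshold at the same queue.

The network of Deshpande et al. is a threshold system with four queues and three facilities. A type records severity, COVID status, and whether the patient calls or walks in. Their repositories determine $P$, $G$ and $\kappa$. Their system has ties, since callers and walk-ins share thresholds.

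We write $L_i(t)$ and $I_k(t)$ for the numbers of lost patients and idle slots in $(0,t]$. Their long-run mean rates, starting from an empty system, are $\hat\ell_i$ and $\hat e_k$. The hospital's cost is $\hat J=\sum_i\kappa_i\hat\ell_i$.

## 3. Fluid Model Framework

### 3.1. Fluid Formulations

Let $x_{if}\ge0$ be the rate of type-$i$ attempts taking option $f$. Let $y_{kf}\ge0$ be the corresponding rate for the slots of facility $k$. At queue levels $q\in[0,\bar K]^{\mathcal F}$, the balance equations are

$$\sum_{f\in\mathcal F\cup\{0\}}x_{if}=\lambda_i+\sum_jx_{j0}P_{ji}+\sum_{f\in\mathcal F}\delta_{fi}q_f,\qquad \sum_{f\in\mathcal F\cup\{0\}}y_{kf}=\mu_k,\tag{1}$$

$$\sum_ix_{if}=\sum_ky_{kf}\qquad(f\in\mathcal F).\tag{2}$$

A solution has loss rates $\ell_i=p_ix_{i0}$, idleness rates $e_k=y_{k0}$ and cost $J=\sum_i\kappa_i\ell_i$. Its throughput is

$$\theta=\lambda-\sum_i\ell_i=\sum_k(\mu_k-e_k)\le\min(\lambda,\Gamma)\qquad\text{when }\delta=0.$$

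In a threshold system, place option $0$ at the end of every list. Flow *passes* a queue if it goes to a later option on its list. An **equilibrium** is a solution of (1)–(2), supported on the lists, such that:

- (E1) if $x_{if}>0$ for a queue $f$, then $q_f\le K_{if}$;
- (E2) if some type-$i$ flow passes $f$, then $q_f\ge K_{if}$;
- (E3) if some capacity passes $f$, then $q_f=0$.

Deshpande et al. divide tied flow by a product formula. Our definition allows any division.

For general rules and $\delta=0$, fix an integer $\Delta\ge1$. A solution of (1)–(2) is a **$\Delta$-equilibrium** if there is a box $\prod_f[a_f,a_f+\Delta+1]$, with integers $0\le a_f\le\bar K$, such that each type and each facility uses only options that its rule selects at some state in the box.

**Proposition 1.** *Consider a threshold system with $\delta=0$.*

*(a) If $\Delta\le g-2$, every $\Delta$-equilibrium is an equilibrium for suitable $q$.*

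*(b) If the system is untied, all equilibria have the same loss and idleness rates.*

Part (b) is a version, with feedback, of the rural hospitals theorem (Roth 1986). The proof is in Appendix A.

### 3.2. Mathematical Formulation

For the capacity problem, take $\delta=0$ and let thresholds come from waiting-time tolerances $\tau_{if}>0$. Thus $K_{if}=\lceil\mu_k\tau_{if}\rceil$, where $k$ is the facility serving $f$. Queues of facilities with $\mu_k=0$ are removed from all lists. Assume that the tolerances at each queue differ from each other and from zero by at least $\rho>0$. For a minimum size $\mu_{\min}\ge3/\rho$, let

$$\mathcal M=\Big\{\mu:\ \sum_k\mu_k\le\Gamma,\ \ \mu_k=0\text{ or }\mu_k\ge\mu_{\min}\text{ for each }k\Big\}.$$

**Optimization Problem $\mathcal P$:** minimize $J$ over $\mu\in\mathcal M$ and the equilibria for $\mu$.

Lowering $q_f$ to the nearest element of $\{0\}\cup\{K_{if}\}_i$ preserves (E1)–(E3). Once we specify that element, or closure, for each queue, these conditions only set certain variables to zero. Hence $\mathcal P$ is the best of at most $(|\mathcal I|+2)^{|\mathcal F|}$ linear programs in $(x,y,\mu)$. These programs play the role of the combinations of Deshpande et al.

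## 4. Analytical Characterization of the Single Period Problem

### 4.1. A Sharp Error Bound

**Theorem 1.** *Let Assumption 1 hold, let $\delta=0$, and let $\Delta\ge1$ be an integer. There is a $\Delta$-equilibrium, with throughput $\theta$, such that*

$$\sum_i|\hat\ell_i-\ell_i|+\sum_k|\hat e_k-e_k|\le\frac{2\theta}{\Delta},\qquad|\hat J-J|\le\frac\theta\Delta.\tag{3}$$

*For every horizon $T$ and every initial state with $N_0$ patients in the queues or due to return,*

$$\sum_i|\mathbb EL_i(T)-T\ell_i|+\sum_k|\mathbb EI_k(T)-Te_k|\le\frac{2\theta T}{\Delta}+N_0+|\mathcal F|\bar K+\lambda\bar s.\tag{4}$$

*In a threshold system with $g\ge3$, both bounds hold with $\Delta=g-2$ for some equilibrium. If the system is untied, they hold for every equilibrium. The constants in (3) cannot be improved.*

**Proof of Theorem 1.** The details are in Appendix B. The argument has four steps.

1. Adding a patient or deleting a slot moves all queue lengths and signed output counts in the same direction, by one unit in total (Lemma 1).
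2. We confine the queues to a box by discarding patients at its ceiling and slots at its floor. The confined system has a stationary version in which these quantities are positively correlated (Lemma 2).
3. A variance identity for the total population shows that, if the two discard rates agree at every queue, all discards together have rate at most $2\theta/\Delta$ (Lemma 3).
4. Some position of the box makes the rates agree (Lemma 4).

The mean flows of that confined system form a $\Delta$-equilibrium, and each discard contributes at most one unit of error. Proposition 1 gives the statements for threshold systems. Example 1 in Section 6 gives sharpness. ∎

### 4.2. Optimal Capacity Allocation

**Corollary 1.** *In the setting of Section 3.2, every optimal solution $\mu^*$ of $\mathcal P$ satisfies*

$$\hat J(\mu^*)\le\inf_{\mu\in\mathcal M}\hat J(\mu)+\frac{2\Gamma}{\lfloor\rho\mu_{\min}\rfloor-2}.$$

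**Proof of Corollary 1.** Each $\mu\in\mathcal M$ gives an untied system with $g\ge\lfloor\rho\mu_{\min}\rfloor$. By Theorem 1, its equilibrium cost $J(\mu)$ is well defined and lies within $\Gamma/(\lfloor\rho\mu_{\min}\rfloor-2)$ of $\hat J(\mu)$. Apply this at $\mu^*$ and at $\mu$, and use $J(\mu^*)\le J(\mu)$. ∎

If $\mu_{\min}=\alpha\Gamma$, the additive term tends to $2/(\alpha\rho)$ as $\Gamma\to\infty$. It does not depend on demand, whereas the cost itself can grow linearly with demand.

### 4.3. Deterioration in the Queues

When $\delta>0$, a long queue creates additional demand, and equilibria can have different costs even without ties. Fix a threshold system. In its $n$th version, multiply all $\lambda_i$, $\mu_k$, $K_{if}$ and $\bar K$ by $n$, and keep the other data fixed. Let $\hat J_n$ be the cost of this version. Let $J_{\min}$ and $J_{\max}$ be the least and greatest equilibrium costs of the original system.

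**Theorem 2.** *Every threshold system, with any deterioration rates and with ties allowed, satisfies*

$$J_{\min}\le\liminf_{n\to\infty}\frac{\hat J_n}{n}\le\limsup_{n\to\infty}\frac{\hat J_n}{n}\le J_{\max}.$$

**Proof of Theorem 2.** We place the box so that its floor acts slightly more often than its ceiling, and show that the true queues then cannot stay far above it. The opposite imbalance gives the lower bound. The details are in Appendix B. ∎

## 5. The Multi-Period Problem

When $\delta=0$, inequality (4) bounds the error of treating each period of a pandemic as stationary. We now allow deterioration and drop stationarity altogether.

Let $\lambda_i(t)$ and $\mu_k(t)$ be deterministic, bounded and measurable on $[0,T]$. The rules may depend measurably on $t$, and they satisfy Assumption 1 at each time. The system starts empty.

A **$\Delta$-trajectory** consists of bounded nonnegative flows $x(t),y(t)$ and a Lipschitz path $q(t)\in[0,\bar K]^{\mathcal F}$ with $q(0)=0$. For almost every $t$ we require

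$$\sum_{f\in\mathcal F\cup\{0\}}x_{if}(t)=\lambda_i(t)+\sum_jP_{ji}\int_{[0,t]}x_{j0}(t-s)\,G_{ji}(ds)+\sum_{f\in\mathcal F}\delta_{fi}q_f(t),$$

$$\sum_{f\in\mathcal F\cup\{0\}}y_{kf}(t)=\mu_k(t),\qquad\dot q_f(t)=\sum_ix_{if}(t)-\sum_ky_{kf}(t).\tag{5}$$

We also require that each option used at time $t$ is selected by the corresponding rule at some state $q'$ with $\|q'-q(t)\|_\infty\le\Delta+1$. Thus the balance equations are exact, but queues may be misread by $\Delta+1$ places. Put

$$V=\int_0^T\Big(\sum_i\lambda_i(t)+\sum_k\mu_k(t)\Big)dt+\delta\bar KT.$$

**Theorem 3.** *In this setting, for every integer $\Delta\ge1$ there is a $\Delta$-trajectory such that, for all $t\le T$,*

$$\sum_f|\mathbb EQ_f(t)-q_f(t)|+\sum_i\Big|\mathbb EL_i(t)-\int_0^t\ell_i\Big|+\sum_k\Big|\mathbb EI_k(t)-\int_0^te_k\Big|\le e^{\delta T}\Big(\frac V\Delta+\delta(\Delta+1)T\Big).$$

**Proof of Theorem 3.** We let the box move so that it preserves every mean queue length. Each unit of confinement removes at least $\Delta$ from the variance of the population, while the inputs add at most $V$. The details are in Appendix C. ∎

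For $\delta=0$, the error is at most a fraction $1/\Delta$ of total demand plus capacity, on every horizon. For fixed $\delta$ and $T$, in a system of scale $n$, the choice $\Delta=\lceil\sqrt n\rceil$ makes both the error and the misreading $O(\sqrt n)$. The theorem does not assert that $\Delta$-trajectories are unique.

## 6. Examples and Insights

**Example 1 (sharpness).** Take one type and one queue, with $\lambda=\mu$, threshold $g$, $\kappa=1$, and no returns or deterioration. The equilibrium has $\ell=e=0$ and $\theta=\mu$. The stationary queue length is uniform on $\{0,\dots,g\}$, so $\hat\ell=\hat e=\theta/(g+1)$. With $\Delta=g-2$, the two sides of each inequality in (3) have ratio $(g-2)/(g+1)$, which tends to one.

**Example 2 (either extreme can occur).** Take one type and one queue, with $\lambda=\kappa=1$, $K=\bar K=1$, $\delta=1/2$, no returns from home, and $1\le\mu<3/2$. The feedback resembles the rebooking of no-shows in Green and Savin (2008). The equilibrium at $q=0$ costs $J_{\min}=0$, and the one at $q=1$ costs $J_{\max}=3/2-\mu$.

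The $n$th system is a birth–death chain on $\{0,\dots,n\}$, with birth rate $n+j/2$ in state $j<n$ and death rate $n\mu$. Uniformly in $s\in[0,1]$, its stationary law satisfies

$$\frac1n\log\frac{\pi_{\lfloor ns\rfloor}}{\pi_0}\to\Phi(s)=\int_0^s\log\frac{1+r/2}{\mu}\,dr,\qquad\Phi(1)=\log\frac{27}{8e\mu}.$$

Since $\Phi$ is strictly convex, the law concentrates near the endpoint where $\Phi$ is larger. The loss rate is $\tfrac32n\pi_n=n+\tfrac12\mathbb EQ-n\mu(1-\pi_0)$. Therefore

$$\frac{\hat J_n}{n}\to\begin{cases}3/2-\mu,&\mu<27/(8e)\approx1.24,\\0,&\mu>27/(8e).\end{cases}$$

**The value of safety capacity:** In the setting of Corollary 1, changing the fluid allocation can save at most a bounded amount. In Example 2, the best equilibrium promises no losses at $\mu=1$, but the stochastic system needs about 24% more capacity to make losses negligible. When appointments are wasted, an allocation can instead be certified by its worst equilibrium.

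**What the hospital must estimate:** In an untied system with $\delta=0$, equilibrium flows depend on the thresholds only through their order at each queue. Consider a change in perceived risk that preserves these orders and a gap of at least $g\ge3$. By Theorem 1, it changes the true cost by at most $2\theta/(g-2)$.

## 7. Conclusions and Extensions

In threshold systems, choice, overflow, priorities and severity evolution at home essentially do not increase the worst-case relative error of the fluid model beyond that of one critical queue. Wasted appointments can make the best fluid equilibrium wrong at first order.

Two questions remain open. With ties, Theorem 1 gives a nearby equilibrium but no formula for it, so Corollary 1 does not cover that case. With deterioration, Theorem 2 gives no rate of convergence and does not say which equilibrium a general network selects.

## References

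Ashlagi I, Leshno JD, Qian P, Saberi A (2022) Price discovery in waiting lists. Working paper.

Azevedo EM, Leshno JD (2016) A supply and demand framework for two-sided matching markets. *J. Political Econom.* 124(5).

Baïou M, Balinski M (2002) The stable allocation (or ordinal transportation) problem. *Math. Oper. Res.* 27(3).

Bassamboo A, Randhawa RS (2010) On the accuracy of fluid models for capacity sizing in queueing systems with impatient customers. *Oper. Res.* 58(5).

Braverman M, Chen J, Kannan S (2016) Optimal provision-after-wait in healthcare. *Math. Oper. Res.* 41(1).

Crandall MG, Tartar L (1980) Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78(3).

Cuesta D, Jonckheere M, Prabhu B, Brun O (2026) Retrials in loss systems: Mean-field analysis, Erlang bounds, and power-of-$d$ comparison. arXiv:2611.06267.

Deshpande S, Marla L, Scheller-Wolf A, Singh SP (2022) Capacity management in a pandemic with endogenous patient choices and flows. arXiv:2207.05016.

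Ding Y, Nagarajan M, Zhang ZG. Parallel queues with discrete-choice arrival pattern: Empirical evidence and asymptotic characterization. Working paper.

Fleuren S, Jansen HM, Lefeber E, Nazarathy Y (2020) Traffic equations for fluid networks with overflows. arXiv:2001.09611.

Green LV, Savin S (2008) Reducing delays for medical appointments: A queueing approach. *Oper. Res.* 56(6).

Hunt PJ, Kurtz TG (1994) Large loss networks. *Stochastic Process. Appl.* 53(2).

Kingman JFC (1962) Some inequalities for the queue GI/G/1. *Biometrika* 49.

Last G, Penrose M (2017) *Lectures on the Poisson Process.* Cambridge University Press.

Loynes RM (1962) The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58(3).

Perry O, Whitt W (2013) A fluid limit for an overloaded X model via a stochastic averaging principle. *Math. Oper. Res.* 38(2).

Roth AE (1986) On the allocation of residents to rural hospitals: A general property of two-sided matching markets. *Econometrica* 54(2).

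## Appendix A: Details from Section 3

**Proof of Proposition 1.** (a) The interval $[a_f,a_f+\Delta+1]$ has length below $g$, so it contains at most one element of $\{0\}\cup\{K_{if}\}_i$. Let $q_f$ be that element if it exists, and $a_f$ otherwise.

If type $i$ joins $f$ at a state in the box, then $K_{if}$ lies in the interval or above it, so $q_f\le K_{if}$. If type $i$ passes $f$, then $K_{if}$ lies in the interval or below it, so $q_f\ge K_{if}$. If a slot passes $f$, then $a_f=0$, so $q_f=0$.

(b) Fix a queue $f$. Let $v_i$ be the type-$i$ flow that reaches $f$ along its list, and $z_i$ the part that passes $f$. Let $s$ be the capacity that reaches $f$, and $r$ the part that passes it. By (2),

$$\sum_iz_i-r=\sum_iv_i-s.$$

Write $z_i=\pi_iv_i$ with $\pi_i\in[0,1]$, where $\pi_i=0$ if $K_{if}>q_f$ and $\pi_i=1$ if $K_{if}<q_f$. Use primes for a second equilibrium. We claim that

$$\sum_i|z_i-z_i'|+|r-r'|\le\sum_i|v_i-v_i'|+|s-s'|.\tag{6}$$

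At most one type has any given threshold at $f$. After exchanging the equilibria if necessary, we may therefore assume that $q_f\ge q'_f$ and $\pi_i\ge\pi'_i$ for all $i$.

If $q_f=0$, then $z=z'=0$, and the balance identity gives (6). If $q_f>0$, then $r=0\le r'$ and $(z'_i-z_i)^+\le(v'_i-v_i)^+$. The left side of (6) is then

$$\sum_i(z_i-z'_i)-(r-r')+2\sum_i(z'_i-z_i)^+\le\sum_i(v_i-v'_i)-(s-s')+2\sum_i(v'_i-v_i)^+,$$

which is at most the right side of (6).

Now sum (6) over all queues. What passes one option reaches the next, so the terms telescope along every list. By (1),

$$\sum_i|x_{i0}-x'_{i0}|+\sum_k|e_k-e'_k|\le\sum_j(1-p_j)|x_{j0}-x'_{j0}|.$$

Hence $\sum_i|\ell_i-\ell'_i|+\sum_k|e_k-e'_k|\le0$. ∎

## Appendix B: Proofs for the Single Period Problem

Until the proof of Theorem 2, we assume $\delta=0$.

**The input.** Give each new patient a *course*, consisting of the times and types of all the attempts she would make if each ended at home. Give each such attempt, and each slot, an independent mark $U$ that is uniform on $[0,1)$. Patients with their courses, together with the slots, form a Poisson process of total rate $\Lambda=\lambda+\sum_k\mu_k$. A patient is *pending* between an attempt that ends at home and her next attempt.

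The slots and all attempts in all courses are the *potential events*. They occur at a finite rate $\nu$, almost surely at distinct times. Dominated convergence gives the following fact.

> **(S)** If a bounded interval is cut into cells of length $h$, the expected number of potential events that share a cell with another tends to zero as $h\to0$.

We use the Harris–FKG inequality in the following form (Last and Penrose 2017, Theorem 20.4). Suppose that two square-integrable functions of a Poisson process both increase when points are added in a given set, and both decrease when points are added outside it. Then their covariance is nonnegative.

**Confinement.** Attach to each potential event a floor $\varphi\in\{0,\dots,\bar K\}^{\mathcal F}$ and an integer ceiling $\psi>\varphi$, possibly infinite.

- An attempt selects $f=c_i(Q\wedge\psi)$. If $f\ne0$ and $Q_f\ge\psi_f$, the patient is *discarded at $f$* and leaves permanently.
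- A slot selects $f=d_k(Q\vee\varphi)$. If $f\ne0$ and $Q_f\le\varphi_f$, the slot is *discarded at $f$*.

All other selections are carried out. The original system has $\varphi=0$ and $\psi=\infty$.

If an event is not discarded, its perceived state agrees with $Q$ in the selected coordinate. By Assumption 1, it then acts as it would without confinement. So along any path, *ceilings amount to removing certain patients just before an attempt, and floors amount to deleting certain slots.*

Let $H$ be the number of pending patients. Let $C_f(t)$ be the number of patients minus the number of slots discarded at $f$ during $(0,t]$. Put

$$Z=(Q,H,L,-I,C),\qquad N=\sum_fQ_f+H,\qquad O=\sum_iL_i-\sum_kI_k+\sum_fC_f.$$

If $A(t)$ and $S(t)$ count new patients and slots, conservation gives

$$N(t)+O(t)=N(0)+A(t)-S(t).\tag{7}$$

**Lemma 1.** *Fix the floors and ceilings. Let a primed path be obtained from another path by adding patients (new, queued or pending) and deleting slots. Then $Q\le Q'$ at all times, and every pending patient is also pending in the primed path. A patient who is lost, or discarded at $f$, has the same fate at the same time in the primed path. A slot that is idle, or discarded at $f$, in the primed path has the same fate in the unprimed path. Thus $Z\le Z'$, and a single such change gives $\|Z'(t)-Z(t)\|_1\le1$.*

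**Proof of Lemma 1.** We use induction over events. Consider an attempt in the unprimed path that selects $f$. It also occurs in the primed path. If $f=0$, or $Q_f\ge\psi_f$, or $Q_f=Q'_f$, then the two perceived states are ordered and agree in coordinate $f$. By Assumption 1(a), the selection and its result are the same in both paths. Otherwise the patient joins $f$ in the unprimed path while $Q_f<Q'_f$, and the order survives whatever she does in the primed path.

Next consider a slot in the primed path that selects $f$. If $f=0$, or $Q'_f\le\varphi_f$, or $Q_f=Q'_f$, then Assumption 1(b) gives the same result in both paths. Otherwise the slot serves $f$ in the primed path while $Q'_f>Q_f$, and the order again survives.

Attempts present only in the primed path, and slots present only in the unprimed path, also preserve the order. Finally, by conservation, a single change raises the sum of the coordinates of $Z$ by at most one. ∎

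If several removals or insertions separate two paths, we undo them one at a time, starting with the latest. The $\ell_1$ distance between the paths is thus at most the number of changes. This argument is pathwise, so the changes may depend on the input in any way.

For $b\in[0,\bar K]^{\mathcal F}$, the **$b$-system** gives an event with mark $U$ the floor $\varphi_f=\lfloor b_f+U\rfloor$ and the ceiling $\psi_f=\varphi_f+\Delta$. Put $a_f=\lfloor b_f\rfloor$. Let $u_f$ and $w_f$ be the long-run rates at which patients and slots, respectively, are discarded at $f$.

**Lemma 2.** *The original system and each $b$-system have stationary versions with $\mathbb EN\le|\mathcal F|\bar K+\lambda\bar s$. The long-run rates of $L$, $I$ and $C$ do not depend on the initial state. In the stationary $b$-system:*

*(a) $Q$ and all perceived states lie in $\prod_f[a_f,a_f+\Delta+1]$;*

*(b) any two coordinates of $Z(t)$ have nonnegative covariance;*

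*(c) $u-w$ is continuous in $b$.*

**Proof of Lemma 2.** Start the $b$-system at time $-m$ with $Q=a$ and nobody pending. A queue decreases only from above its floor and increases only from below its ceiling, which gives (a). The initial state is therefore the least reachable state. By Lemma 1, the state at any fixed time increases with $m$.

The number of courses that straddle a fixed time is Poisson with mean $\lambda\bar s$. Given the input, only finitely many states are thus possible at that time, so the state is eventually constant in $m$. The limit is stationary and satisfies the bound on $\mathbb EN$. The same construction works for the original system, starting from $Q=0$. By Lemma 1, changing the initial state changes the counts by a bounded amount.

For finite $m$, Lemma 1 shows that each coordinate of $Z(t)$ increases with patients and decreases with slots. Harris–FKG gives (b) for finite $m$. Uniformly in $m$, each coordinate is bounded in absolute value by $\bar K$ plus the Poisson number of slots and courses that meet $[0,t]$. So (b) passes to the limit.

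For (c), a potential event has different floors under $b$ and $b'$ with probability at most $\|b-b'\|_1$. Switch such events from $b$ to $b'$ one at a time. By Lemma 1, either version of the event gives a path within distance one of the path in which its patient or slot is removed just beforehand. So each switch changes $Z$ by at most two, and $u-w$ is $2\nu$-Lipschitz in $\ell_1$. ∎

**Lemma 3.** *Let $\ell_i$ and $e_k$ be the loss and idleness rates of the stationary $b$-system. Then:*

*(a) $\operatorname{Var}C_f(t)\le\Lambda t$ for all $f$ and $t$;*

*(b) $\sum_f\min(u_f,w_f)\le\Lambda/\Delta$;*

*(c) if $u=w$, then $\Delta\sum_f(u_f+w_f)\le\Lambda-\sum_i\ell_i-\sum_ke_k$.*

**Proof of Lemma 3.** In (7), the term $A(t)-S(t)$ is independent of $N(0)$ and has variance $\Lambda t$. Since $\operatorname{Var}N(t)=\operatorname{Var}N(0)$,

$$\operatorname{Var}O(t)+2\operatorname{Cov}(N(t),O(t))=\Lambda t.$$

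Expand the left side into covariances of coordinates of $Z(t)$. All of them are nonnegative by Lemma 2(b). This proves (a), and it also gives

$$\operatorname{Var}O(t)+2\sum_f\operatorname{Cov}(Q_f(t),C_f(t))\le\Lambda t.\tag{8}$$

Let $t\to0$ along reciprocals of integers, and let $M$ count the potential events in $(0,t]$. By (S) and stationarity, $\mathbb E[M;M\ge2]=o(t)$. Since $|O(t)|\le M$,

$$\operatorname{Var}O(t)\ge\mathbb E[O(t)^2;M=1]-(\nu t)^2=t\Big(\sum_i\ell_i+\sum_ke_k+\sum_f(u_f+w_f)\Big)+o(t).$$

A discard leaves $Q$ unchanged. A patient is discarded at $f$ only when $Q_f\ge a_f+\Delta$, and a slot only when $Q_f\le a_f+1$. With $m_f=\mathbb EQ_f$, it follows that

$$\operatorname{Cov}(Q_f(t),C_f(t))=\mathbb E[(Q_f(t)-m_f)C_f(t)]\ge t\beta_f+o(t),$$

where $\beta_f=u_f(a_f+\Delta-m_f)+w_f(m_f-a_f-1)$. Hence (8) gives

$$\sum_i\ell_i+\sum_ke_k+\sum_f(u_f+w_f+2\beta_f)\le\Lambda.\tag{9}$$

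If $u_f=w_f$, then $2\beta_f=(\Delta-1)(u_f+w_f)$. This proves (c).

In general $a_f\le m_f\le a_f+\Delta+1$, so $\beta_f\ge(\Delta+1)\min(u_f,w_f)-(u_f+w_f)$. Each patient or slot is discarded at most once, so $\sum_f(u_f+w_f)\le\Lambda$. Substituting both facts in (9) proves (b). ∎

**Lemma 4.** *For every real $\eta$ there is a $b$ such that each $w_f-u_f$ lies between $0$ and $\eta$. Moreover, $w_f-u_f=\eta$ unless $\eta>0$ and $b_f=\bar K$, or $\eta<0$ and $b_f=0$.*

**Proof of Lemma 4.** Map $b$ to the projection of $b+u-w+\eta\mathbf 1$ onto $[0,\bar K]^{\mathcal F}$. By Lemma 2(c) and Brouwer's theorem, this map has a fixed point. At an interior coordinate, $w_f-u_f=\eta$. If $b_f=0$, then $w_f=0$, so $\eta\le w_f-u_f\le0$. If $b_f=\bar K$, then $u_f=0$, so $0\le w_f-u_f\le\eta$. ∎

**Details of the Proof of Theorem 1.** Apply Lemma 4 with $\eta=0$. In the resulting stationary $b$-system, let $x_{if}$ and $y_{kf}$ be the rates of attempts and slots that select $f$, including the discarded ones.

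A patient's next type and delay are independent of whether her current attempt ends at home, and delays do not change stationary rates. This gives (1). Stationarity of $Q_f$ gives $\sum_ix_{if}-u_f=\sum_ky_{kf}-w_f$, which is (2) because $u=w$. By Lemma 2(a), the flows form a $\Delta$-equilibrium.

For these flows, $\Lambda-\sum_i\ell_i-\sum_ke_k=2\theta$. Lemma 3(c) therefore bounds the total discard rate by $2\theta/\Delta$. We obtain the original system from the $b$-system by undoing all discards and changing at most $N_0+N(0)$ initial patients. Lemmas 1 and 2 now give (4). Dividing by $T$ and letting $T\to\infty$ gives the first bound in (3).

In both the original system and the $\Delta$-equilibrium, total loss minus total idleness equals $\lambda-\sum_k\mu_k$. So the coordinates of $(\hat\ell-\ell,\ e-\hat e)$ sum to zero, and its positive and negative parts each have mass at most $\theta/\Delta$. Since $0\le\kappa_i\le1$, the second bound in (3) follows. ∎

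**Details of the Proof of Theorem 2.** In the $n$th system, represent deterioration by Poisson points. For each pair $(f,i)$, the points have intensity $\delta_{fi}\,dt\,dv$ with levels $v\in(0,n\bar K]$, and each carries a type-$i$ patient with a course. A point is *active*, meaning that its patient arrives, if $v\le Q_f(t-)$.

A larger state activates more points, so the induction in Lemma 1 still gives monotonicity in the initial state. The construction in Lemma 2 then gives a stationary version, which we call the true system. Its cost is $\hat J_n$. Fix $\eta>0$ and put $\Delta=\lceil\sqrt n\rceil$. We first prove the upper bound.

*Step 1: choosing the box.* Pass to a subsequence along which $\hat J_n/n$ tends to its upper limit and $Q(0)/n$ converges in law to some $\xi$. Let $z_f=\operatorname{ess\,sup}\xi_f$. Then $\mathbb E(Q_f(0)-nz_f)^+=o(n)$.

Let $R$ be the stationary $b$-system in which a point is active if $v\le\max(b_f,nz_f)$. Its patients form an exogenous Poisson process, so Lemmas 1–3 apply with $\Lambda=O(n)$. Replacing $b$ by $b'$ changes the set of patients at rate at most $\delta\|b-b'\|_1$. So $u-w$ remains continuous, and Lemma 4 also applies. Use it with $\eta n$. Then $0\le w_f-u_f\le\eta n$, with equality on the right unless $b_f=n\bar K$. Lemma 3(b) gives $\sum_fu_f=O(\sqrt n)$.

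*Step 2: comparison.* Let $Y$ have the floors of $R$ and no ceilings. It starts at time zero with the coordinatewise larger queue lengths, and all pending patients, of $R$ and the true system. It receives every patient who arrives in either system.

We obtain $Y$ from the true system by adding patients and deleting slots. We obtain it from $R$ by adding patients, namely the discarded ones, finitely many initial ones, and those active only in the true system. The latter additions have long-run rate at most

$$\sum_fu_f+\sum_{f,i}\delta_{fi}\,\mathbb E(Q_f(0)-nz_f)^+=o(n).$$

By Lemma 1, $Y$ dominates both systems. This has two consequences. First, $\hat J_n$ is at most the cost of $R$ plus $o(n)$. Second, slots discarded at $f$ by $R$ but not by $Y$ have rate $o(n)$. These include every slot that $R$ discards at $f$ while the true queue exceeds $b_f+1$.

*Step 3: the true queues lie below the box.* Fix $\varepsilon>0$ and a queue with $b_f<n\bar K$. Put $t=\varepsilon/(2\Gamma)$. With probability $1-o(1)$, fewer than $\varepsilon n-1$ slots occur in $(0,t]$. Also, $\mathbb EC_f(t)=-\eta nt$ in $R$. By Lemma 3(a) and Chebyshev's inequality, with probability $1-o(1)$ the system $R$ discards at least $\eta nt/2$ slots at $f$ during $(0,t]$.

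If, in addition, $Q_f(0)\ge b_f+\varepsilon n$, then the true queue exceeds $b_f+1$ throughout this interval. The true system and $R$ are jointly stationary, so Step 2 gives

$$\big(\mathbb P(Q_f(0)\ge b_f+\varepsilon n)-o(1)\big)\,\eta nt/2\le o(n).$$

The probability therefore tends to zero. When $b_f=n\bar K$, it equals zero. Along a further subsequence $b/n\to q$, and since $\varepsilon$ is arbitrary, $z\le q$.

*Step 4: the limit.* The activation levels of $R$, divided by $n$, now converge to $q$. Its flows divided by $n$ are bounded, so they converge along a subsequence. The limit satisfies (1), and it satisfies (2) up to $\eta$ at each queue. It also satisfies (E1)–(E3), because all perceived states are within $O(\sqrt n)$ of $b$. By Step 2, its cost is at least $\limsup\hat J_n/n$. Letting $\eta\downarrow0$ along a convergent subsequence gives an equilibrium with at least this cost.

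*The lower bound.* Take a subsequence for the lower limit and put $z_f=\operatorname{ess\,inf}\xi_f$. In $R$, activate a point if $v\le\min(b_f,nz_f)$, and apply Lemma 4 with $-\eta n$. Then $\sum_fw_f=O(\sqrt n)$, and $u_f-w_f=\eta n$ unless $b_f=0$.

Let $Y$ have the ceilings of $R$ and no floors. It starts with the smaller queue lengths and the common pending patients, and it receives only patients who arrive in both systems. Both systems dominate $Y$, and $R$ differs from $Y$ by changes of rate $o(n)$. Hence $\hat J_n$ is at least the cost of $R$ minus $o(n)$. Also, patients discarded at $f$ by $R$ while the true queue is below $b_f$ have rate $o(n)$.

Choose $t>0$, independent of $n$, so that the Poisson number of courses with an attempt in $(0,t]$ has mean at most $\varepsilon n/2$. The argument of Step 3, with these patients in place of slots, gives $\mathbb P(Q_f(0)\le b_f-\varepsilon n)\to0$. Thus $z\ge q$, and Step 4 gives an equilibrium of cost at most $\liminf\hat J_n/n$. ∎

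## Appendix C: Proofs for the Multi-Period Problem

**Details of the Proof of Theorem 3.** Represent deterioration by Poisson points with levels in $(0,\bar K]$, as above. Potential events have bounded intensity on $[0,T]$, and (S) still holds.

*Step 1: the moving box.* Cut $[0,T]$ into cells of length $h$. We define a reference system, marked by tildes. Within a cell it follows the original rules, except that a deterioration point is active if $v\le m_f$. Here $m_f$ is the mean of $\tilde Q_f$ at the start of the cell.

At the end of each cell, replace $\tilde Q_f$ by the nearest point $\tilde Q'_f$ of

$$\big[\lfloor b_f+U_f\rfloor,\ \lfloor b_f+U_f\rfloor+\Delta\big],$$

where the $U_f$ are fresh independent uniforms. Choose the deterministic number $b_f\in[0,\bar K]$ so that $\mathbb E\tilde Q'_f=\mathbb E\tilde Q_f$. Such a number exists because the left side is continuous in $b_f$, is at most the right side at $b_f=0$, and equals $\bar K$ at $b_f=\bar K$. After this clipping, each queue is within $\Delta+1$ of its mean.

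Clipping preserves order and is increasing in $U_f$. By Lemma 1, the queues, the pending count and the count $\sum_iL_i-\sum_kI_k$ within a cell all increase with patients and past uniforms, and decrease with slots. Increasing functions of these quantities are therefore nonnegatively correlated. To see this, apply Harris–FKG given the uniforms, and then apply Harris's inequality for independent variables to the conditional means.

*Step 2: the variance balance.* Apply (7) to one cell, before clipping. Since $\tilde N$ and $\tilde O$ are nonnegatively correlated, $\operatorname{Var}\tilde N$ rises by at most the expected number of arriving patients and slots in the cell. These increases total at most $V$.

Now consider a clipping, and put $X_f=\tilde Q_f-\tilde Q'_f$ and $\gamma_f=\lfloor b_f\rfloor+(\Delta+1)/2$. Each downward unit step ends at or above $\lfloor b_f\rfloor+\Delta$. Each upward unit step starts at or below $\lfloor b_f\rfloor$. Either step reduces $(\tilde Q_f-\gamma_f)^2$ by at least $\Delta$. The mean is preserved, so

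$$\operatorname{Var}\tilde Q_f-\operatorname{Var}\tilde Q'_f\ge\Delta\,\mathbb E|X_f|.$$

For distinct queues $f$ and $f'$, their covariance falls by

$$\operatorname{Cov}(X_f,\tilde Q_{f'})+\operatorname{Cov}(\tilde Q'_f,X_{f'}).$$

The covariance of queue $f$ with $\tilde H$ falls by $\operatorname{Cov}(X_f,\tilde H)$. After integrating out the fresh uniforms, each of these terms is a covariance of increasing functions of the state, so it is nonnegative.

Hence clipping lowers $\operatorname{Var}\tilde N$ by at least $\Delta\sum_f\mathbb E|X_f|$. The variance starts at zero and stays nonnegative. So the expected total number of unit clipping steps is at most $V/\Delta$.

*Step 3: comparison.* Let $D(t)$ be the expected $\ell_1$ distance between the vectors $(Q,H,L,I)$ of the two systems. Their paths differ only through clipping steps and points that are active in exactly one system. Lemma 1 gives

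$$D(t)\le\frac V\Delta+\int_0^t\sum_{f,i}\delta_{fi}\,\mathbb E|Q_f(s)-m_f|\,ds\le\frac V\Delta+\delta\big(\Delta+1+O(h)\big)T+\delta\int_0^tD(s)\,ds.$$

By Gronwall's inequality, $D(t)$ satisfies the bound in the theorem up to $O(h)$.

*Step 4: the limit.* Let $x^h,y^h$ be the mean flow densities of the reference system, and let $q^h=\mathbb E\tilde Q$. The densities are uniformly bounded. Since clipping preserves means, $q^h$ is uniformly Lipschitz, and $(x^h,y^h,q^h)$ satisfies (5) with $m_f=q^h_f(t)+O(h)$ in the deterioration term. Along a sequence $h\to0$, the densities converge weak-$*$ and $q^h$ converges uniformly. The limit $(x,y,q)$ satisfies (5) and the asserted bound.

It remains to check which options the limit uses. Suppose that at time $t$ no state within $\Delta+1$ of $q(t)$ makes type $i$ select $f$. There are finitely many states, so for small $h$ the same holds with $m$ in place of $q(t)$. A type-$i$ attempt at time $t$ can then select $f$ only if an earlier event occurred in its cell. By (S) and bounded convergence, $x_{if}$ vanishes at almost every such time. The same argument applies to slots. The limit is therefore a $\Delta$-trajectory. ∎
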